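\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathcal{K}_{\gamma}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on Limit Shapes of Cone-Triggered Load Balancing\\ in Many-Server Heavy-Traffic Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we ask where the queue-length vector lies when a load balancing policy only forces it to collapse to an $N$-dimensional cone. We consider $N$ identical servers in discrete time with spare capacity $N^{1-\alpha}$. The dispatcher routes uniformly at random inside the cone, and uses a fixed monotone preference for shorter queues outside it. We assume a heavy-load condition which, for a fixed cone and power-of-$d$ preferences, reads $\alpha>4$ if the variance is linear in $N$ and $\alpha>3$ if it is quadratic. We show the following. (i) The sorted steady-state queue lengths, centered and normalized, concentrate on an explicit profile whose gaps are inversely proportional to the cumulative preference. (ii) The possible limit shapes are exactly the centered log-concave laws on $[-1,\infty)$, including the point mass at zero. (iii) Under power-of-$d$, the shape is a centered exponential law with standard deviation $\lim d/(d+\log N)$. Thus two choices give a collapse to the diagonal, relative to the width of the cone, and Join-Shortest-Queue does not.
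\end{abstract}

\section{Introduction}

A dispatcher in a large data center need not favor short queues all the time. In heavy traffic, it is enough to do so when the queue-length vector leaves a cone $\cone$, that is, when the shortest queue falls below a given fraction of the average~\cite{flexible}. Zhou and Shroff~\cite{source} studied this flexible class with $N\to\infty$ servers and spare capacity $N^{1-\alpha}$. They obtained an exponential limit for the \emph{sum} of the queue lengths, and concluded that a single-dimensional state-space collapse is not needed. This limit is the same for every policy in the class. A task, however, waits in one queue. It is therefore natural to ask how the sum is divided among the servers. Does the state use the room that the cone gives it, and how does the answer depend on the dispatching preference?

Several lines of work are related to this question. Exponential limits for Join-Shortest-Queue (JSQ) with $\alpha>1$ are studied in~\cite{hlm,jhm}, where the collapse is to a line. Joint laws under multi-dimensional collapse are studied for systems of fixed size without complete resource pooling in~\cite{cbl,jm}. When a small rank-based preference is applied \emph{at all times}, the queues are approximated by rank-based diffusions~\cite{aw,bbe,bbl}, and in the basic such diffusion the stationary gaps are independent exponentials~\cite{pp}. For $\alpha=1$ in continuous time, You~\cite{you}, following~\cite{gw}, finds the stationary profile when JSQ is used below a fixed threshold. It is geometric above the threshold if routing is otherwise random. Baker, Hambly and Jettkant~\cite{bhj} study reflected Brownian particles that interact through boundary local times, and prove convergence to stationary profiles for the mean-field equation. The works~\cite{you,bhj} are the closest to ours, and they are counterparts of the JSQ case below. We know of no result on individual queues when the cone switches a general preference on and off.

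In this paper, we answer the question for identical servers, random routing inside the cone and any fixed monotone preference outside it, under the heavy-load condition~\eqref{eq:C}. Our contributions are as follows.

First, we find the limit shape of the whole steady-state vector, and with it the joint limit law of any fixed number of queues. The shape depends on the direction of the preference vector but not on its intensity. The shapes that occur are the centered log-concave laws on $[-1,\infty)$. For power-of-$d$ there is a transition at $d\asymp\log N$, and \emph{more choices give less balanced queues}. For example, let $\gamma=1/N$, let the variance be linear in $N$, and let $\alpha>3$. Then a scaled queue converges to $Z$ under power-of-two and to $Z(1+E)/2$ under JSQ, where $Z$ and $E$ are independent unit exponentials.

Second, we give a method for identifying such a shape without a product form or a mean-field equation. A pathwise comparison bounds from above the number of slots spent outside the cone. A drift inequality gives a matching lower bound, plus a penalty for the distance from the claimed shape. The penalty must therefore vanish. The comparison combines the stationary law of~\cite{pp} with two known ideas, majorization coupling~\cite{abku} and monotonicity of competing particle systems~\cite{sar}. It gives the exact constant even when the shortest $o(N)$ queues determine that constant, which is the source of the transition at $\log N$.

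\section{System model and preliminaries}
\label{sec:model}

We use the time-slotted model of~\cite{source} with $N$ identical servers. In slot $t$, a batch of $A(t)$ tasks is sent to one queue, which is chosen from the state $\Q(t)$ without knowledge of $A(t)$. The batch sizes are i.i.d.\ integers in $[0,A_{\max}]$, with $A_{\max}=O(N)$ and $\PP(A=0)>0$. The offered services $S_n(t)$ are i.i.d.\ over $n$ and $t$ and independent of the arrivals. They have a fixed law on $\{0,\dots,S_{\max}\}$ with mean $\mu>0$. If $A_n(t)$ tasks are sent to queue $n$, then
\[
Q_n(t+1)=\big(Q_n(t)+A_n(t)-S_n(t)\big)^+=Q_n(t)+A_n(t)-S_n(t)+U_n(t),
\]
where $U_n(t)$ is the unused service. The arrival rate is $\lambda=\E A=N\mu-\epsilon$, where $\epsilon=N^{1-\alpha}$ and $\alpha>1$ is fixed. We write $\overline{\Q}$ for the steady state, and set
\[
v=\mathrm{Var}(A)+N\,\mathrm{Var}(S_1),\qquad m=\frac{v}{2N\epsilon},\qquad \sigma^2=\frac{\E A^2}{N}\asymp N .
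\]
Here $m$ is the scale of one queue. The two scalings of~\cite{source} are $v\asymp N$ (\emph{linear}, $m\asymp N^{\alpha-1}$) and $v\asymp N^2$ (\emph{quadratic}, $m\asymp N^{\alpha}$).

For $x\in\mathbb{R}^N$, let $x_{(1)}\le\dots\le x_{(N)}$ be its sorted coordinates and $\av(x)$ their average. Let $\osc(x)=x_{(N)}-x_{(1)}$ and $H(x)=\av(x)-x_{(1)}$. For $\gamma\in(0,1)$, the cone $\cone$ is generated by the $N$ vectors that have one entry $1$ and all other entries $\gamma$. Solving for the coefficients of $x$ in this basis gives
\[
x\in\cone\iff H(x)\le h(x),\qquad\text{where}\quad h(x)=\rho\av(x),\quad \rho=\frac{1-\gamma}{1-\gamma+N\gamma}.
\]

\begin{definition}[Cone-triggered policy]
Let $\Delta_1\ge\dots\ge\Delta_N\ge-1/N$ have sum zero and not all be zero. If $\Q(t)\in\cone$, the batch goes to a uniformly chosen queue. Otherwise it goes to the $n$th shortest queue with probability $1/N+\Delta_n$. Ties are broken uniformly at random.
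\end{definition}

These policies belong to the class $\Pi_1$ of~\cite{flexible,source}, with intensity $\delta=\min(\Delta_1,-\Delta_N)$. Note that $\delta\le1/N$ necessarily. Both $\gamma$ and $\Delta$ may depend on $N$. Throughout, we assume that for some $c>0$ and all large $N$,
\begin{equation}
\min(\rho,1-\rho)\,\delta\,m\ \ge\ N^{1+c}. \tag{C}\label{eq:C}
\end{equation}

\begin{remark}
JSQ and power-of-$d$ have $\delta=1/N$. Suppose that $\delta\asymp1/N$. For a fixed $\gamma$, condition~\eqref{eq:C} means $\alpha>4$ in the linear scaling and $\alpha>3$ in the quadratic scaling. These are the ranges in~\cite{source}. For the wider cone $\gamma=g/N$, we have $\rho\to1/(1+g)$, and the ranges become $\alpha>3$ and $\alpha>2$. We do not claim that~\eqref{eq:C} is necessary.
\end{remark}

Let $D_j=\Delta_1+\dots+\Delta_j$ be the cumulative preference, and let $D(s)$ be its linear interpolation on $[0,N]$. It is concave, it vanishes at $0$ and $N$, and $D_j\ge\delta$ for $0<j<N$.

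\begin{definition}[Profile]
Let
\[
a(s)=\frac{1-s/N}{D(s)},\qquad \Lambda=\sum_{j=1}^{N-1}a(j),\qquad y_n=-1+\frac1\Lambda\sum_{j=1}^{n-1}\frac1{D_j}\quad(1\le n\le N).
\]
Then $y_1=-1$ and $\sum_n y_n=0$. The distance of a state $x\neq0$ from the profile is
\[
\Err(x)=\frac1N\sum_{n=1}^N\Big|\frac{x_{(n)}-\av(x)}{h(x)}-y_n\Big|,
\]
and we set $\Err(0)=0$.
\end{definition}

We use the scales
\[
h_*=\rho m,\qquad b(x)=\frac{\sigma^2\Lambda}{2h(x)},\qquad b_*=\frac{\sigma^2\Lambda}{2h_*},\qquad \tau=\Big\lceil\frac{h_*^2\log^6N}{\sigma^2}\Big\rceil .
\]
The letter $C$ denotes constants that do not depend on $N$. From~\eqref{eq:C}, $v\le CN^2$ and $\Lambda\le N/\delta$, we get
\begin{equation}
\max(N^2,\Lambda)\le \frac N\delta\le N^{-c}h_*,\qquad h_*\le m\le CN^\alpha,\qquad \epsilon\le\frac{CN}{m},\qquad b_*\tau\asymp\Lambda h_*\log^6N. \label{eq:scales}
\end{equation}
In particular, $\Lambda$ and $\tau$ are at most polynomial in $N$, and $b_*/\lambda\to0$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-K})$ for every $K$. Finally, $B(t)$ is the number of slots among $0,\dots,t-1$ that begin outside $\cone$.

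\section{Main Results}

The main theorem rests on three lemmas. They concern cone-triggered policies under~\eqref{eq:C}, with $N\to\infty$. The first contains an exponential limit of the type in~\cite{source}, which we prove under our hypotheses.

\begin{lemma}
\label{lem:total}
For large $N$, the chain has a unique stationary distribution. In stationarity, $\E\|\U\|_1=\epsilon$ and $\av(\overline{\Q})/m\Rightarrow Z$, a unit exponential. Moreover,
\[
\max_{t\le\tau}\Big|\frac{h(\Q(t))}{h(\Q(0))}-1\Big|\to0\ \text{ in probability},\qquad \PP\Big(\max_{t\le\tau}H(\Q(t))\le2h(\Q(0))\Big)\to1 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:total}.
\end{proof}

The second lemma bounds the time spent outside the cone.

\begin{lemma}
\label{lem:upper}
In stationarity, $\PP\big(\lambda B(\tau)>(1+\eta)\,b(\Q(0))\,\tau\big)\to0$ for every $\eta>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
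\end{proof}

The third lemma shows that any shape other than the profile would require more such time.

\begin{lemma}
\label{lem:lower}
There is a function $\Psi$ with $0\le\Psi(x)\le C\Lambda(H(x)+h_*)\log N$ and the following property. For each fixed $M$, uniformly over states $x$ with $h_*/M\le h(x)\le Mh_*$,
\[
\E\Big[\Psi(\Q(t+1))-\Psi(x)+\frac{\Lambda\|\U(t)\|_1}{\log^3N}\ \Big|\ \Q(t)=x\Big]\ge
\begin{cases}
b(x)\big(1+\tfrac14\Err(x)^2-o(1)\big),&x\in\cone,\\
-\lambda,&x\notin\cone.
\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}
\label{thm:main}
Consider the systems of Section~\ref{sec:model} under cone-triggered policies that satisfy~\eqref{eq:C}. The following hold in stationarity as $N\to\infty$.
\begin{enumerate}
\item The sorted queue lengths follow the profile:
\[
\frac1N\sum_{n=1}^N\Big|\frac{\overline Q_{(n)}-\av(\overline\Q)}{\rho\av(\overline\Q)}-y_n\Big|\to0\quad\text{in probability}.
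\]
\item The fraction of slots in which the preference is used satisfies
\[
\frac{B(\tau)}{\tau}\Big/\frac{\sigma^2\Lambda}{2\lambda\rho\av(\Q(0))}\to1\quad\text{in probability}.
\]
\item Suppose that the empirical law of $y_1,\dots,y_N$ converges weakly to the law of $Y$. Then for every fixed $\ell$,
\[
\Big(\frac{\av(\overline\Q)}m,\ \frac{\overline Q_1-\av(\overline\Q)}{\rho\av(\overline\Q)},\dots,\frac{\overline Q_\ell-\av(\overline\Q)}{\rho\av(\overline\Q)}\Big)\Rightarrow(Z,Y_1,\dots,Y_\ell),
\]
where $Z$ is a unit exponential, the $Y_n$ are copies of $Y$, and all are independent. If also $\rho\to\rho_\infty$, then $(\overline Q_n/m)_{n\le\ell}\Rightarrow\big(Z(1+\rho_\infty Y_n)\big)_{n\le\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $M>1$ and $\eta\in(0,1/2)$. Let $h_0=h(\Q(0))$, $b_0=b(\Q(0))$ and $F=\{h_*/M\le h_0\le Mh_*\}$. Let $\tau'$ be the minimum of $\tau$ and the first $t$ at which
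\[
\lambda B(t)>(1+\eta)b_0\tau,\quad\text{or}\quad|h(\Q(t))-h_0|>\eta h_0,\quad\text{or}\quad H(\Q(t))>2h_0 .
\]
By Lemmas~\ref{lem:total} and~\ref{lem:upper}, $\PP(\tau'<\tau)\to0$. Put $\Theta=\lambda B(\tau')/(b_0\tau)$. In one slot, $B$ changes by at most $1$ and $H$ by $O(N)$. Hence, on $F$,
\[
\Theta\le1+\eta+o(1),\qquad B(\tau')=o(\tau),\qquad \Psi(\Q(\tau'))-\Psi(\Q(0))\le C\Lambda h_*\log N=o(b_0\tau).
\]
The unused-service terms of Lemma~\ref{lem:lower}, summed over $t<\tau$, have mean $\Lambda\epsilon\tau/\log^3N$. This is $o(b_*\tau)$, since $\epsilon h_*\le CN$.

Now multiply the inequality of Lemma~\ref{lem:lower} (with $2M$ in place of $M$) by $1_F1_{\{t<\tau'\}}/(b_0\tau)$, sum over $t$, and take expectations. For $t<\tau'$ we have $b(\Q(t))\ge b_0/(1+\eta)$. On $F\cap\{\tau'=\tau\}$, all but $o(\tau)$ of the slots begin inside the cone. We obtain
\begin{equation}
\PP(F)+\E\Big[\frac{1_F}{4\tau}\sum_{t<\tau'}1_{\{\Q(t)\in\cone\}}\Err(\Q(t))^2\Big]\le(1+\eta)\E[1_F\Theta]+o(1)\le(1+\eta)^2\PP(F)+o(1). \label{eq:squeeze}
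\end{equation}
By stationarity, this gives
\[
\E\min\big(\Err(\overline\Q)^2,1\big)=\E\Big[\frac1\tau\sum_{t<\tau}\min\big(\Err(\Q(t))^2,1\big)\Big]\le\PP(F^c)+12\eta+o(1).
\]
It also gives $\E[1_F\Theta]\ge(1-\eta)\PP(F)-o(1)$. With the upper bound on $\Theta$, it follows that $\E[1_F|\Theta-1|]\le3\eta+o(1)$. Since $\PP(F^c)\to\PP(Z\notin[1/M,M])$, parts 1 and 2 follow on letting $\eta\to0$ and $M\to\infty$.

The stationary law is unique, and hence exchangeable. Given the sorted vector, the first $\ell$ queues are therefore a sample without replacement from it. By part 1, the normalized empirical law converges in probability to the deterministic law of $Y$. Together with Lemma~\ref{lem:total}, this proves part 3.
\end{proof}

We call the law of $Y$ the \emph{limit shape}. The profile does not depend on $\gamma$, and it does not change when $\Delta$ is multiplied by a positive number. So, within~\eqref{eq:C}, the cone sets only the width of the shape, and the intensity sets only how often the preference is used.

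\begin{corollary}
\label{cor:pod}
In the setting of Theorem~\ref{thm:main}, suppose that outside the cone the batch joins the shortest of $d=d(N)$ queues sampled without replacement, where $2\le d\le N$. If $d/(d+\log N)\to\kappa\in[0,1]$, then the limit shape is that of $\kappa(E-1)$, with $E$ a unit exponential. In particular, if $\rho\to\rho_\infty$, then
\[
\overline Q_1/m\Rightarrow Z\,(1-\rho_\infty\kappa+\rho_\infty\kappa E),
\]
with $Z$ and $E$ independent.
\end{corollary}

\begin{proof}
We have $D_j=1-j/N-\binom{N-j}d/\binom Nd$. Hence $a(j)=1/(1-p_j)$, where $p_j$ is the probability that a random $(d-1)$-subset of $N-1$ points misses $j$ given points. Let $n=(N-1)/(d-1)$. Then $1-j/n\le p_j\le e^{-j/n}$, so
\[
(n/j-1)^+\le a(j)-1\le n/j .
\]
Summing over $j$ gives $n(\log n-1)\le\Lambda-(N-1)\le n(1+\log N)$. Thus $\Lambda-(N-1)\sim N\log N/(d-1)$ when $d\le\log^2N$, and $\Lambda\sim N$ when $d>\log^2N$. In both cases $N/\Lambda\to\kappa$ and $n/\Lambda\to0$. For fixed $u\in(0,1)$, the bound $0\le a(j)-1\le n/j$ gives
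\[
\sum_{j<uN}\frac1{D_j}=\sum_{j<uN}\frac{1}{1-j/N}+\sum_{j<uN}\frac{a(j)-1}{1-j/N}=-N\log(1-u)+\Lambda-N+O(n).
\]
Therefore $y_{\lceil uN\rceil}\to\kappa(-\log(1-u)-1)$, which is the quantile function of $\kappa(E-1)$.
\end{proof}

\begin{remark}
The limit of $\overline Q_1/m$ has mean $1$ and variance $1+2\rho_\infty^2\kappa^2$. It is exponential if $d=o(\log N)$, and it has no exponential moment if $\rho_\infty\kappa>0$. The queue joined by an arriving batch has the same limit, because $\PP(\overline\Q\notin\cone)\to0$. Part 2 of Theorem~\ref{thm:main} explains why fewer choices balance better. JSQ lifts only the offending queue, and has $\Lambda=N-1$. Power-of-two has $\Lambda\sim N\log N$. It is active $\log N$ times as often, and while it is active it compresses all the queues.
\end{remark}

\begin{corollary}
\label{cor:logconcave}
In the setting of Theorem~\ref{thm:main}, every sequence of policies has a subsequence with a limit shape. A limit shape is either the point mass at $0$ or a law on $[-1,\infty)$ with mean zero and a log-concave density. The first case occurs if and only if $\Lambda D(N/2)/N\to\infty$. Conversely, for fixed $\gamma$ and $\alpha>5$, in either scaling, each of these laws is the limit shape of some cone-triggered policies that satisfy~\eqref{eq:C}.
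\end{corollary}

\begin{proof}
The numbers $y_n+1$ are nonnegative with average $1$, so $y_{\lceil N/2\rceil}\le1$. By~\eqref{eq:a} in Appendix~\ref{app:facts}, $y_{j+1}-y_j\le2/(N-j)$ for $j\ge N/2$. So the empirical laws are uniformly integrable, and their limit points have mean zero and lie on $[-1,\infty)$.

The function $I_N(u)=\Lambda D(Nu)/N$ is concave, and $y_{j+1}-y_j=1/(NI_N(j/N))$. By~\eqref{eq:a}, $I_N(u)\ge u(1-u)$ at the points $u=j/N$. If $I_N(1/2)\to\infty$, then $I_N\to\infty$ locally uniformly on $(0,1)$, and the limit is a point mass. Otherwise, a subsequence of $I_N$ converges locally uniformly to a positive concave function $I$, and the limiting quantile function has derivative $1/I$. This property characterizes laws with a log-concave density~\cite[Proposition~A.1]{bob}.

For the converse, power-of-two gives the point mass. Take any other such law, with function $I$ and left endpoint $-\kappa\in[-1,0)$. As its mean is zero, $\int_0^1(1-u)I(u)^{-1}du=\kappa$. For $0<j<N$, put
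\[
D_j=c_N\Big(\frac1{I(j/N)}+\frac{(1-\kappa)N}{j\log N}\Big)^{-1},
\]
with $c_N$ chosen so that $D_{N-1}=1/N$. A harmonic mean of positive concave functions is concave. So this defines a cone-triggered policy with $\delta\ge N^{-2}$, and~\eqref{eq:C} holds. The function $(1-u)/I(u)$ is monotone and integrable, so its Riemann sums converge. This gives $c_N\Lambda/N\to\kappa+(1-\kappa)=1$, and then $y_{\lceil uN\rceil}\to-\kappa+\int_0^u I(r)^{-1}dr$, as required.
\end{proof}

\section{Conclusion}

In this note, we determined how the backlog is divided among identical servers under cone-triggered policies that satisfy~\eqref{eq:C}. The dispatching preference does not affect the limit of the sum, but it determines the limit of the individual queues. Our proof uses the symmetry of the servers and the monotonicity of $\Delta$. Heterogeneous servers and the non-monotone preferences allowed in $\Pi_1$ remain open.

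\section*{Appendix}
\appendix

\section{Consequences of concavity}
\label{app:facts}

Since $D$ is concave and vanishes at both ends, $a(s)$ is nonincreasing and $s/D(s)$ is nondecreasing. The first fact gives, for integers $0<j<N$,
\begin{equation}
a(j)\le\frac\Lambda j,\qquad\frac1{D_j}\le\Lambda\Big(\frac1j+\frac1{N-j}\Big). \label{eq:a}
\end{equation}
The same bounds hold for real $s\in[1,N-1]$ with an extra factor $2$. From $D_j\le jD_1$ and $a(j)\le a(1)\le1/D_1$, we get
\begin{equation}
\log N-1\le\Lambda D_1\le N. \label{eq:neff}
\end{equation}
Let $s_0=\lceil\log^3N\rceil$. The monotonicity of $s/D(s)$ gives
\[
\sum_{j\le s_0}\frac1{D_j}\le\frac{s_0}{D_{s_0}}(1+\log s_0),\qquad\Lambda\ge\frac{s_0}{2D_{s_0}}\sum_{s_0\le j\le N/2}\frac1j .
\]
Also, $\sum_{j>N-s_0}a(j)\le s_0\Lambda/(N-s_0)$. Therefore
\begin{equation}
\sum_{j\le s_0}\frac1{D_j}=o(\Lambda),\qquad(1-o(1))\Lambda\le\Lambda':=\int_{s_0}^{N-s_0}a(s)\,ds\le\Lambda. \label{eq:cut}
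\end{equation}

\section{Proof of Lemma~\ref{lem:total}}
\label{app:total}

\paragraph{Collapse to the cone.}
We use an exponential potential, as in~\cite{ptw}. Let $\theta=c_0\delta/N$ with $c_0$ a small constant, and let
\[
\Phi(x)=\sum_j\phi_j,\qquad\phi_j=\exp\big(\theta((1-\rho)\av(x)-x_{(j)})\big).
\]
For a state $x$, we have $\phi_1=e^{\theta(H(x)-h(x))}$ and $\phi_N\le1$. The function $\Phi$ is convex, and its partial derivative in a smallest coordinate is $\theta((1-\rho)\Phi/N-\phi_1)\le0$. Unused service occurs only at coordinates where $\Q(t+1)$ is zero. Hence $\Phi(\Q(t+1))\le\Phi(\Q(t+1)-\U(t))$, and we may ignore $\U$ when bounding the drift from above.

Let $\chi=1_{\{x\notin\cone\}}$. For the queue of rank $j$, the increment of $(1-\rho)\av(x)-x_{(j)}$ is $O(N)$. Its mean is $\rho\epsilon/N-\chi\lambda\Delta_j$, and its second moment is at most $2A_{\max}^2(1/N+\chi\Delta_j)+C$. Since $e^r\le1+r+r^2$ for $|r|\le1$, the drift of $\Phi$ is at most
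\[
\big(\theta\epsilon/N+C\theta^2N\big)\Phi-\chi\big(\theta\lambda-2\theta^2A_{\max}^2\big)\sum_j\Delta_j\phi_j .
\]
Here $\sum_j\Delta_j\phi_j=\sum_jD_j(\phi_j-\phi_{j+1})\ge\delta(\Phi/N-1)^+$. By~\eqref{eq:scales}, $\epsilon=o(\delta)$. So for small $c_0$ and large $N$, the first bracket is at most $\theta':=\mu\theta\delta/4$, and the second is at least $\mu\theta N/2$. Inside the cone we have $\Phi\le N$. For both values of $\chi$, the drift is thus at most $-\theta'(\Phi-2N)$.

It follows that the drift of $\|x\|_1+\epsilon\Phi(x)/(4\theta'N)$ is at most
\[
-\epsilon/2+NS_{\max}1_{\{x_{(1)}<S_{\max}\}}-\epsilon\Phi(x)/(4N),
\]
which is at most $-\epsilon/2$ outside a finite set. The empty state can be reached from every state. Foster's criterion now gives a unique stationary distribution, and the drift bound for $\Phi$ gives $\E\Phi(\overline\Q)\le2N$. By Markov's inequality and~\eqref{eq:C}, w.o.p.,
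\begin{equation}
H(\overline\Q)-h(\overline\Q)\le\theta^{-1}\log^2N=o\big(\min(\rho,1-\rho)\,m\big). \label{eq:ssc}
\end{equation}

\paragraph{The sum.}
We follow the transform method used in~\cite{hlm}. In stationarity, write $T=\|\Q(0)\|_1$, $T'=\|\Q(1)\|_1$, $U=\|\U(0)\|_1$ and $X=A(0)-\sum_nS_n(0)$. Then $T'-U=T+X$. Since $T'-T$ is bounded and $T'$ has the law of $T$, we have $\E U=\epsilon$. Fix a real $r\ne0$ and let $u=r/(Nm)$. Then
\[
\E e^{iuT}\,\big(\E e^{iuX}-1\big)=\E\big[e^{iuT'}(e^{-iuU}-1)\big].
\]
Both $X$ and $U$ are $O(N)$, while $uN\to0$ and $uv/2=r\epsilon$. Hence $\E e^{iuX}-1=-iu\epsilon(1-ir+o(1))$, and the right side equals $-iu\big(\E[Ue^{iuT'}]+o(\epsilon)\big)$.

If $U>0$, then $\Q(1)$ has an empty queue, so $H(\Q(1))-h(\Q(1))=(1-\rho)T'/N$. By~\eqref{eq:ssc}, w.o.p.\ either $U=0$ or $uT'=o(1)$. Thus $\E[Ue^{iuT'}]=\epsilon(1+o(1))$, and $\E e^{iuT}\to(1-ir)^{-1}$.

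\paragraph{The window.}
By Doob's inequality and~\eqref{eq:scales},
\[
\E\max_{t\le\tau}\big|\|\Q(t)\|_1-\|\Q(0)\|_1\big|\le2\sqrt{v\tau}+2\epsilon\tau=o(Nm).
\]
As $Z>0$ almost surely, this proves the claim about $h$. The claim about $H$ then follows from~\eqref{eq:ssc} and a union bound over $t\le\tau$. \qed

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

For $0\le j\le N$, define
\[
L_j(x)=\sum_{i\le j}(\av(x)-x_i),\qquad K_j(x)=\max_{|I|=j}\sum_{i\in I}(\av(x)-x_i),\qquad R(x)=\max_{0<j<N}\frac{K_j(x)}{D_j}.
\]
The map $L_j$ is linear, with $L_j(\one)=0$ and $L_j(\Delta)=-D_j$. It equals $K_j$ on sorted vectors. Also $K_1=H$, $K_1+K_{N-1}=\osc$, and $R$ is sublinear. In terms of gaps,
\[
K_j(x)=\sum_{i=1}^{N-1}\min(i,j)\Big(1-\frac{\max(i,j)}N\Big)\big(x_{(i+1)}-x_{(i)}\big).
\]
Hence $K_j(x^+)\le K_j(x)$. Each coefficient is at most $j(1-j/N)$, which is at most $\Lambda D_j$ by~\eqref{eq:a}. So
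\begin{equation}
R(x)\le\Lambda\osc(x). \label{eq:R}
\end{equation}

The next lemma shows that majorization by a well-separated vector survives one step.

\begin{lemma}
\label{lem:step}
Let $x$ and $z$ be sorted, with $L_j(x)\le L_j(z)$ for all $j$. If every gap of $z$ is at least $2\osc(\xi)$, then $K_j(x+\xi)\le L_j(z+\xi)$ for all $j$.
\end{lemma}
\begin{proof}
Let $\psi_j=L_j(z)-L_j(x)\ge0$. Take a set $I$ of size $j$ that has $n$ elements larger than $j$. Put
\[
d(x)=\sum_{l=1}^n(x_{j+l}-x_{j+1-l})=2L_j(x)-L_{j+n}(x)-L_{j-n}(x)\ge0,
\]
and define $d(z)$ in the same way. Then $d(z)-d(x)\le2\psi_j$, so $\psi_j+d(x)\ge d(z)/2\ge n\osc(\xi)$. Therefore
\[
\sum_{i\in I}\big(\av(x+\xi)-x_i-\xi_i\big)\le L_j(x)-d(x)+L_j(\xi)+n\osc(\xi)\le L_j(z+\xi).\qedhere
\]
\end{proof}

Let $W$ be a path in $\mathbb{R}^N$ and $P$ a nondecreasing real path. We call a path $z$ of sorted vectors a \emph{guide} for $(W,P)$ if $L_j(z-W-P\Delta)$ is nondecreasing in time for every $j$. This is a pathwise notion. It is preserved by sums, positive multiples and nondecreasing time changes.

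We use the following result of Pal and Pitman~\cite[Lemma~4 and Theorem~8]{pp}. Consider $N$ standard Brownian particles, where the $j$th lowest has drift $b\Delta_j$ with $b>0$. The sorted positions satisfy
\[
dz_j=dW_j+b\Delta_j\,du+d\ell_{j-1}-d\ell_j,
\]
where $W$ is a standard Brownian motion in $\mathbb{R}^N$, the $\ell_j$ are nondecreasing, and $\ell_0=\ell_N=0$. Independent exponential gaps with rates $2bD_j$ are stationary. Note that $z$ is a guide for $(W,bu)$, since $L_j(z-W-bu\Delta)$ equals $\ell_j$ plus a constant.

\begin{lemma}
\label{lem:guide}
Let $W$ have independent driftless Brownian coordinates with variance parameters at most $s^2$. Let $w>0$ and $b=s^2\Lambda/(2w)$. On an extended probability space, there is a guide $z$ for $(W,bu)$ with the following properties. For fixed $K,\eta>0$, uniformly in $s$ and $w$:
\begin{enumerate}
\item[(a)] w.o.p., $\osc(z(u))\le w\log^4N$ for all $u\le N^Kw^2/s^2$;
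\item[(b)] with probability $1-o(1)$, $H(z(u))\le(1+\eta)w$ for all $u\le(\log N)^Kw^2/s^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, take $s=w=1$, so that $b=\Lambda/2$. Suppose first that all the variances equal $1$. Let $z$ be the process above with stationary gaps, drawn from its conditional law given $W$. At each fixed time, its gaps are $E_j/(\Lambda D_j)$ with independent unit exponentials $E_j$. For $u\le u'$, the guide property gives
\begin{equation}
K_j(z(u))\le K_j(z(u'))+bD_j(u'-u)+\big|L_j(W(u')-W(u))\big|. \label{eq:grid}
\end{equation}
For $j\in\{1,N-1\}$, the process $L_j(W)$ is a Brownian motion with variance parameter at most $1$.

For (a), take a time grid of mesh $N^{-2}$. W.o.p., every $E_j$ is at most $\log^2N$ at every grid point. Then $\osc(z)\le C\log^3N$ at these points, by~\eqref{eq:a}. By~\eqref{eq:neff} and $D_{N-1}\le ND_1$, both $bD_1$ and $bD_{N-1}$ are at most $N^2$. So~\eqref{eq:grid} extends the bound to all times, w.o.p.

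For (b), let $n=\Lambda D_1$ and take the mesh $1/(n\log^3N)$. For $j=1$, the last two terms of~\eqref{eq:grid} are $o(1)$ on all grid cells, w.o.p. At a grid point, $H(z)=\sum_j(a(j)/\Lambda)E_j$. The weights sum to $1$ and are at most $1/n$. By the Chernoff bound, $\PP(H(z)>1+\eta/2)\le e^{-c_\eta n}$ for some $c_\eta>0$. There are $O(n\log^{K+3}N)$ grid points and $n\ge\log N-1$, so the union bound tends to zero.

For unequal variances, take an independent Brownian motion $W'$ such that $W+W'$ and $W-W'$ are both standard, and average their guides. The bounds are preserved, because $H$ and $\osc$ are linear on sorted vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{Step 1: the noise by rank.}
Let $X(t)$ be the sorted version of $\Q(t)$. Let $\xi_j(t)$ be the arrivals minus the offered service at the queue of rank $j$ in slot $t$. Then $X(t+1)$ is the sorted version of $(X(t)+\xi(t))^+$. Since the servers are identical, we may construct $X$ from $X(0)$ and three independent inputs:
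\begin{itemize}
\item i.i.d.\ services, indexed by slot and rank;
\item an i.i.d.\ list of pairs (batch size, rank), with rank probabilities $p^0_j=1/N$, used in order in the slots that begin inside the cone;
\item a second such list, with $p^1_j=1/N+\Delta_j$, used in the other slots.
\end{itemize}
For $i=0,1$, place the $k$th pair of list $i$ at the $k$th point $\Gamma^i_k$ of an independent unit-rate Poisson process, with $\Gamma^i_0=0$. The arrivals of list $i$ to the different ranks then form independent compound Poisson processes with rates $p^i_j\le1$.

We apply Sakhanenko's theorem~\cite{sak}. It states that centered i.i.d.\ variables $\zeta_k$ with $r\E|\zeta_1|^3e^{r|\zeta_1|}\le\E\zeta_1^2$ can be coupled with centered i.i.d.\ Gaussians $g_k$ of the same variance so that
\[
\E\exp\Big(c_1r\max_{k\le n}\Big|\sum_{l\le k}(\zeta_l-g_l)\Big|\Big)\le1+r\sqrt{n\E\zeta_1^2},
\]
where $c_1>0$ is absolute. Consider the centered unit-time increments of a unit-rate compound Poisson process with jumps $A/N$. Their variance is bounded below and their exponential moments are bounded above, uniformly in $N$. So $r$ can be taken constant. Between integer times, this process and the Brownian interpolation move by $O(\log^2N)$ w.o.p. We apply this coupling independently to each rank, with time multiplied by $p^i_j$, and we also apply it to the services. Modulo multiples of $\one$, this gives
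\begin{equation}
\sum_{t'<t}\xi(t')=W^0\big(\Gamma^0_{t-B(t)}\big)+W^1\big(\Gamma^1_{B(t)}\big)+W^2(t)+e(t)+\Pi(t)\Delta,\qquad\Pi(t)=\lambda\Gamma^1_{B(t)}. \label{eq:noise}
\end{equation}
Each $W^i$ has independent Brownian coordinates. Their variance parameters are at most $\sigma^2$, $\sigma^2(1+ND_1)$ and $S_{\max}^2$ for $i=0,1,2$ respectively. W.o.p., uniformly in $X(0)$, we have $\max_{t\le\tau}\|e(t)\|_\infty\le CN\log^2N$ and $\Gamma^i_\tau=(1+o(1))\tau$, and the first $\tau$ spacings of $\Gamma^1$ are at most $\log^2N$.

\emph{Step 2: a guide for the queues.}
Let $w\asymp h_*$ and $b=\sigma^2\Lambda/(2w)$. Lemma~\ref{lem:guide} gives a guide $z^0$ for $W^0$ with width $w$ and rate $b$. It also gives guides $z^1,z^2$ for $W^1,W^2$ with width $h_*/\log^5N$. By~\eqref{eq:scales} and~\eqref{eq:neff}, their rates satisfy
\[
b_1\le\frac{C\sigma^2(\Lambda+N^2)\log^5N}{h_*}=o(\lambda),\qquad b_2\le\frac{C\Lambda\log^5N}{h_*}=o(b).
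\]
Define
\begin{align*}
z(t)&=z^0\big(\Gamma^0_{t-B(t)}\big)+z^1\big(\Gamma^1_{B(t)}\big)+z^2(t)+e(t)+N\log^3N\cdot(1,2,\dots,N),\\
P(t)&=b\,\Gamma^0_{t-B(t)}+b_1\Gamma^1_{B(t)}+b_2t .
\end{align*}
W.o.p., the following hold for all $t\le\tau$. The gaps of $z(t)$ exceed $2(A_{\max}+S_{\max})$, and hence $2\osc(\xi(t))$. The terms of $z(t)$ other than $z^0$ have oscillation $o(h_*)$. By~\eqref{eq:R},
\begin{equation}
R(z(t))\le C\Lambda h_*\log^4N=o(b_*\tau),\qquad P(\tau)\le(1+o(1))b\tau+o(1)\Pi(\tau). \label{eq:budget}
\end{equation}
Write $\nabla$ for the increment from $t$ to $t+1$. The three guide properties and~\eqref{eq:noise} give
\[
L_j(z(t+1))\ge L_j\big(z(t)+\xi(t)\big)+(\nabla\Pi-\nabla P)D_j .
\]
Let $r(t)$ be the least $r\ge0$ such that $K_j(X(t))\le L_j(z(t))+rD_j$ for all $j$. Then
\begin{equation}
R(X(t))-R(z(t))\le r(t)\le R(X(t)). \label{eq:r}
\end{equation}
Since $\Delta$ is nonincreasing, the gaps of $z(t)-r(t)\Delta$ are at least those of $z(t)$. Apply Lemma~\ref{lem:step} to $X(t)$ and this vector, and recall that $K_j(x^+)\le K_j(x)$. We get
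\begin{equation}
r(t+1)\le\big(r(t)+\nabla P-\nabla\Pi\big)^+ . \label{eq:lindley}
\end{equation}

\emph{Step 3: $R$ changes little over the window.}
Take $w=Mh_*$ with $M$ fixed, so that $b=b_*/M$. As $b_1\le\lambda$, the increments of $\Pi$ dominate those of the middle term of $P$. So~\eqref{eq:budget}--\eqref{eq:lindley} give $R(X(\tau))-R(X(0))\le2b_*\tau/M$ w.o.p., uniformly in $X(0)$. By~\eqref{eq:R}, this difference is always at most $C\Lambda N\tau$ in absolute value, which is polynomial in $N$. As $M$ is arbitrary, its positive part has mean $o(b_*\tau)$. In stationarity the difference has mean zero, so
\begin{equation}
\E\big|R(X(\tau))-R(X(0))\big|=o(b_*\tau). \label{eq:Rsmall}
\end{equation}

\emph{Step 4: counting the slots outside the cone.}
Fix $M>1$ and $\eta\in(0,1/2)$. Given $X(0)$ with $h_0=h(X(0))\in[h_*/M,Mh_*]$, carry out Step 2 with $w=(1-\eta)h_0$. By Lemma~\ref{lem:guide}(b) and Lemma~\ref{lem:total}, outside an event of probability $o(1)$ we have, for all $t\le\tau$,
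\[
H(z(t))\le(1-\eta/2)h_0,\qquad h(X(t))\ge(1-\eta/4)h_0 .
\]
If $X(t)\notin\cone$, then $K_1(X(t))-L_1(z(t))\ge\eta h_0/4$. Since $D_1\le1$, it follows that
\[
r(t)\ge\eta h_0/4\ge\lambda\log^2N\ge\nabla\Pi .
\]
If $X(t)\in\cone$, then $\nabla\Pi=0$. In both cases the positive part in~\eqref{eq:lindley} can be dropped. Summing over $t<\tau$ and using~\eqref{eq:r}, we get
\[
\Pi(\tau)\le P(\tau)+R(X(0))-R(X(\tau))+R(z(\tau)).
\]
By~\eqref{eq:budget} and~\eqref{eq:Rsmall}, outside an event of probability $o(1)$,
\[
\lambda\Gamma^1_{B(\tau)}\le\frac{1+\eta}{1-\eta}\,b(X(0))\,\tau .
\]
Since $b_*\tau/\lambda\to\infty$, the law of large numbers for $\Gamma^1$ gives the same bound for $\lambda B(\tau)$, up to one more factor $1+\eta$. Finally, $\eta$ is arbitrary, and by Lemma~\ref{lem:total} the limiting probability that $h_0\notin[h_*/M,Mh_*]$ vanishes as $M\to\infty$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}
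\label{app:lower}

\paragraph{The function $\Psi$.}
Let $\beta=(\log^2N)/h_*$, so that $\beta A_{\max}\to0$. Let $\mathrm{Ent}(w)=-w\log w-(1-w)\log(1-w)$. For $s\in(0,N)$, define a smooth version of $K_j$ by
\[
K(s;x)=\max\Big\{\sum_iw_i(\av(x)-x_i)+\frac1\beta\sum_i\mathrm{Ent}(w_i):\ w\in[0,1]^N,\ \sum_iw_i=s\Big\}.
\]
This function is convex in $x$ and invariant under shifts along $\one$. The maximizer is $w_i=(1+e^{\beta(x_i-q(s))})^{-1}$, where $q(s)$ is fixed by the constraint. Thus $q(s)$ is the $(s/N)$-quantile of $x_I+\zeta/\beta$, where $I$ is a uniform index and $\zeta$ is an independent standard logistic variable. Put $f_i=\beta w_i(1-w_i)$ and $f(s)=\sum_if_i=1/q'(s)$. Differentiation gives $\partial_iq=f_i/f$, and
\begin{equation}
\partial_iK=\frac sN-w_i,\qquad\partial_i^2K=\Big(\frac1{f_i}+\frac1{f-f_i}\Big)^{-1},\qquad\sum_i\partial_i^2K=f-\frac{\sum_if_i^2}f\ge f-\frac\beta4. \label{eq:deriv}
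\end{equation}
Raising $x_i$ by $r$ moves each $x_l-q$ by at most $r$. Each $f_l$, and hence $\partial_i^2K$, is then multiplied by a factor of at least $e^{-\beta r}$.

Let $\omega$ be the probability measure $a(s)\,ds/\Lambda'$ on $\mathcal I=[s_0,N-s_0]$, and set
\[
\Psi(x)=\int\frac{K(s;x)}{D(s)}\,\omega(ds).
\]
On $\mathcal I$ we have $0\le K(s;x)\le s\big(H(x)+\beta^{-1}\log(eN)\big)$. By~\eqref{eq:a} and~\eqref{eq:cut},
\begin{equation}
\int\frac{s}{D(s)}\,\omega(ds)\le C\Lambda\log N,\qquad\beta\int\frac{\omega(ds)}{D(s)}\le\frac{C\beta\Lambda}{s_0}=o\Big(\frac\Lambda{h_*}\Big). \label{eq:omega}
\end{equation}
The first estimate gives the stated bound on $\Psi$.

\paragraph{The drift.}
By~\eqref{eq:deriv}, $\partial_i\Psi\ge-\int a\,d\omega\ge-\Lambda/s_0$. So unused service lowers $\Psi$ by at most $\Lambda\|\U\|_1/\log^3N$. By Jensen's inequality and shift invariance, subtracting the offered services does not lower the mean of $\Psi$. It remains to bound the effect of the batch.

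If $x\notin\cone$, label the queues by rank. By convexity, the mean increment of $K(s;\cdot)$ is at least
\[
\lambda\sum_j\Big(\frac1N+\Delta_j\Big)\Big(\frac sN-w_j\Big)=-\lambda\sum_j\Delta_jw_j\ge-\lambda D(s).
\]
The last step holds because $\Delta$ is nonincreasing, $0\le w_j\le1$ and $\sum_jw_j=s$. Dividing by $D(s)$ and integrating gives the bound $-\lambda$.

If $x\in\cone$, the first-order terms average to zero. By Taylor's formula and~\eqref{eq:deriv}, the mean increment of $K(s;\cdot)$ is at least $\frac12\sigma^2e^{-\beta A_{\max}}(f(s)-\beta/4)$. Write $h=h(x)\asymp h_*$, and let
\[
u(s)=\frac{\Lambda D(s)q'(s)}h,\qquad G=\int\frac{d\omega}u .
\]
By~\eqref{eq:omega}, the mean increment of $\Psi$ is at least $b(x)e^{-\beta A_{\max}}(G-o(1))$. The two vectors compared in $\Err(x)$ have average zero and entries at least $-1$, so $\Err(x)\le4$. It therefore suffices to prove that
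\begin{equation}
G\ge1+\tfrac14\Err(x)^2-o(1). \label{eq:rigid}
\end{equation}

\paragraph{Proof of~\eqref{eq:rigid}.}
Since $1\le s_0\le Ne^{\beta(q(s_0)-x_{(1)})}$, we have $q(s_0)\ge x_{(1)}-\beta^{-1}\log N=x_{(1)}-o(h)$. As $H(x)\le h$, it follows that
\[
\int u\,d\omega=\frac\Lambda{\Lambda'h}\int_{\mathcal I}\Big(1-\frac sN\Big)q'(s)\,ds\le\frac\Lambda{\Lambda'h}\,\E\Big(x_I+\frac\zeta\beta-q(s_0)\Big)^+\le1+o(1).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\Big(\int|u-1|\,d\omega\Big)^2\le\int u\,d\omega\int\Big(u-2+\frac1u\Big)d\omega\le(1+o(1))\big(G-1+o(1)\big). \label{eq:cs}
\end{equation}

We now relate the left side to $\Err(x)$. For $s\in(0,N)$, let
\[
y(s)=y_{\lceil s\rceil},\qquad Y(s)=\frac{x_{(\lceil s\rceil)}-\av(x)}h,\qquad\widehat Y(s)=\frac{q(s)-\av(x)}h .
\]
The $L^1$ distance between two quantile functions is the Wasserstein distance between the laws. Hence $\frac1N\int_0^N|Y-\widehat Y|\,ds\le\E|\zeta|/(\beta h)=o(1)$. We also have $\widehat Y(s_0)\ge-1-o(1)$ and $\widehat Y'=u/(\Lambda D)$.

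For $s_0<j\le N-s_0$ and $r\in[j-1,j]$, the monotonicity of $a$ gives $1/D_j\le(1+1/s_0)/D(r)$. By~\eqref{eq:a}, $\int_{\mathcal I}dr/(\Lambda D(r))\le C\log N=o(s_0)$. With~\eqref{eq:cut}, this gives, uniformly in $s\in\mathcal I$,
\[
y(s)\le-1+\int_{s_0}^s\frac{dr}{\Lambda D(r)}+o(1),\qquad\text{and so}\qquad\big(y(s)-\widehat Y(s)\big)^+\le\int_{s_0}^s\frac{|u(r)-1|}{\Lambda D(r)}\,dr+o(1).
\]
The complement of $\mathcal I$ has length $2s_0$, and on it $(y-Y)^+\le y_N+1\le C\log N$. Both $y$ and $Y$ have integral zero. By Fubini's theorem,
\[
\Err(x)=\frac2N\int_0^N(y-Y)^+ds\le\frac2\Lambda\int_{\mathcal I}a(r)|u(r)-1|\,dr+o(1)\le2\int|u-1|\,d\omega+o(1).
\]
Together with~\eqref{eq:cs} and $\Err(x)\le4$, this proves~\eqref{eq:rigid}. \qed

\end{document}
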